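# The maximum number of local optima under the factorizations of estimation of distribution algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echegoyen, Santana, Mendiburu and Lozano associated a neighborhood system to the chordal factorization used by an estimation of distribution algorithm (EDA), and observed that richer factorizations leave fewer local optima. We study how large this reduction can be when the factorization is fixed and the function is arbitrary. For a chordal graph $G$ on $n$ binary variables with cliques of size at most $k$, the maximum number of local optima lies between $2^{n-\operatorname{td}(G)}$ and $2^{n-\operatorname{td}(G)/(100k)}$, where $\operatorname{td}$ denotes treedepth. In particular, for $k\le n$, some injective function has a fraction at least $(k/(4n))^k$ of its solutions as local optima. Each of them attracts the EDA with infinite population and two-tournament selection. The exponent is optimal up to an additive constant: for $k\ge6$, the Markov chain of order $k-1$ never leaves a fraction above $(17k^2/n)^{k-5}$. Chordality is essential. With tables of polynomial size, a chordal model reduces the worst-case fraction at best to $2^{-O(\log^2n)}$, whereas suitable Bayesian networks reduce it to $2^{-\Omega(n/\log n)}$.

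*Keywords:* Estimation of distribution algorithms; Factorizations; Neighborhood systems; Local optima; Treedepth; Codes

## 1. Introduction

Estimation of distribution algorithms (EDAs) [1] optimize a function by repeatedly selecting good solutions, fitting a probabilistic model to them and sampling from it. The main design decision is the factorization of the model. Larger factors represent more dependences, at a cost that is exponential in their size. The benefit is well studied when the factorization matches an additive decomposition of the function [2]. Much less is known about what a factorization guarantees over the whole space of problems.

Local optima offer a way to approach this question. For univariate algorithms, they were related to stable fixed points in [3,4] and to a taxonomy of problems in [5]. Echegoyen, Santana, Mendiburu and Lozano [6] extended the taxonomy to multivariate models. They defined a distance from a chordal factorization and proved that the number of local optima for this distance is constant on each class of problems. On three variables, they found up to four local optima for the univariate model, counting the global one, and up to two for the arc and chain models. One of their conclusions is that enriching the factorization reduces the number of local optima.

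The present paper finds the limits of that reduction for any number $n$ of variables. We work under three assumptions: i) the factorization is fixed, and the function may depend on it, ii) the function is injective and iii) the variables are binary, except in Section 7. We write $L(G)$ for the maximum number of local optima under the model with graph $G$.

Firstly, we relate $L(G)$ to the treedepth of $G$. If $G$ is chordal with cliques of size at most $k$, then
$$2^{\,n-\operatorname{td}(G)}\le L(G)\le 2^{\,n-\operatorname{td}(G)/(100k)}.$$
Secondly, we nearly determine the best guarantee that cliques of size $k$ can give. For $6\le k\le n$, the minimum over all these graphs satisfies
$$\Big(\frac{k}{4n}\Big)^{k}\le\min_G\frac{L(G)}{2^n}\le\Big(\frac{17k^2}{n}\Big)^{k-5},\tag{1}$$
and the upper bound is achieved by a Markov chain. Thirdly, we show that for variables with $q$ values, the exponent of $q$ is exactly $n-\operatorname{td}(G)$ as $q$ grows. Finally, we construct non-chordal Bayesian networks with $O(\log n)$ parents per variable that do far better than every chordal model with factors of that size.

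The proofs treat a set of local optima as a code in which no two words differ on a connected set of vertices. Codes with structured forbidden differences have been studied in [7,8], mainly with coordinates indexed by the edges of a complete graph. The closest work known to us is that of Weißauer [9], on vertex labelings in which no connected set sums to zero. Over $\mathbb Z_2^r$, these labelings are the parity-check matrices of the linear codes in our problem. The labeling behind our lower bound is the usual centered coloring [10], and it can also be obtained by iterating [9, Lemma 7]. The main technical contribution is in the upper bounds, which must hold for nonlinear codes because a set of local optima need not have any algebraic structure.

Section 2 gives the definitions. Section 3 relates local optima to codes and to the dynamics of the EDA. Sections 4 and 5 prove the treedepth bounds, and Section 6 analyzes Markov chains. Sections 7 and 8 deal with non-binary variables and general Bayesian networks. Section 9 concludes.

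## 2. Background

### 2.1. Factorizations and the algorithm

We maximize an injective function $f:\{0,1\}^n\to\mathbb R$. Solutions are identified with subsets of $[n]=\{1,\dots,n\}$ and added modulo 2, so $x+y$ is the set of variables in which $x$ and $y$ differ. Logarithms are in base 2.

The EDA with infinite population transforms a distribution $p_t$ in two steps. Two-tournament selection gives the distribution $p^s$ of the better of two independent samples from $p_t$. Then a fixed Bayesian network, with parent sets $\mathrm{pa}(i)$, gives
$$p_{t+1}(x)=\prod_{i=1}^np^s(x_i\mid x_{\mathrm{pa}(i)}).\tag{2}$$
Distributions conditioned on null events are chosen arbitrarily.

Our main case is a chordal graph $G$, with maximal cliques $C_i$ arranged in a junction tree whose edges carry the separators $S_i$. Its factorization is $\prod_ip^s(x_{C_i})/\prod_ip^s(x_{S_i})$, which takes the form (2) by the chain rule. We allow empty and nested separators.

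### 2.2. Neighborhood systems

Let $d_K(x,y)$ be 0 if $x_K=y_K$ and 1 otherwise. The distance of [6, Eq. (19)] is
$$D_p(x,y)=\sum_id_{C_i}(x,y)-\sum_id_{S_i}(x,y).\tag{3}$$
We extend it to Bayesian networks by the same rule, applied to the numerators and denominators of (2):
$$D_p(x,y)=\sum_{i=1}^n\big(d_{\{i\}\cup\mathrm{pa}(i)}(x,y)-d_{\mathrm{pa}(i)}(x,y)\big).\tag{4}$$
This counts the *sources* of $x+y$, that is, its elements that have no parent in $x+y$. For a chordal factorization, (4) telescopes to (3).

Two solutions are *neighbors* if $D_p(x,y)=1$. A *local optimum* is a solution better than all its neighbors, so the global optimum is included. For a chordal graph or a Bayesian network $G$, the number $L(G)$ is the maximum number of local optima of an injective function.

### 2.3. Treedepth

An *elimination forest* of a graph $G$ is a rooted forest on its vertices in which every edge of $G$ joins an ancestor and a descendant. The *treedepth* $\operatorname{td}(G)$ is the least number of levels of such a forest [10]. It is the maximum of the treedepths of the components, and $\operatorname{td}(G)=1+\min_v\operatorname{td}(G-v)$ if $G$ is connected. A tree on $h$ vertices has treedepth at most $1+\lfloor\log h\rfloor$.

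## 3. Local optima, codes and attractors

A *code* is a nonempty set of solutions no two of which are neighbors. A set of vertices is *connected* if it is nonempty and induces a connected subgraph.

**Lemma 1.** *The sets of local optima of injective functions are exactly the codes. If $G$ is chordal, then $x$ and $y$ are neighbors if and only if $x+y$ is connected.*

**Proof.** Two neighbors cannot both be local optima. Conversely, given a code $F$, rank the solutions from best to worst by their Hamming distance to $F$, breaking ties arbitrarily. The elements of $F$ are local optima. Any other solution is improved by changing one variable, which is a move to a neighbor.

For the second statement, the cliques containing a vertex $v$ form a subtree of the junction tree, whose edges are the separators containing $v$. The subtrees of two vertices meet exactly when the vertices are adjacent. The union of the subtrees over $v\in x+y$ is therefore a forest with as many components as $G[x+y]$. Eq. (3) is its number of nodes minus its number of edges, which is that number of components. □

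In the simulations of [6], every local optimum had a nonempty basin of attraction. The next elementary proposition proves this in general. For the univariate model, see [4].

**Proposition 1.** *If $y$ is a local optimum and $p_0(y)>1-1/(10n^2)$, then $p_t(y)\to1$.*

**Proof.** Let $\mu_t=1-p_t(y)$. Each factor of (2) at $y$ is at least $p^s(y)$, so $\mu_{t+1}\le n(1-p^s(y))$. In particular, $\mu_1\le2n\mu_0<1/(5n)$.

Let $t\ge1$ and $\mu_t\le1/2$. Put $\varepsilon_i=1-p_t(y_i\mid y_{\mathrm{pa}(i)})$. Since $\prod_i(1-\varepsilon_i)=1-\mu_t$, we have $\sum_i\varepsilon_i\le2\mu_t$. If $x$ is better than $y$, then $x+y$ has at least two sources. Sampling the variables in topological order shows that this has probability at most $\sum_{i<j}\varepsilon_i\varepsilon_j\le2\mu_t^2$.

A tournament returns $y$ unless both samples differ from $y$ or one is better than $y$. Hence $\mu_{t+1}\le5n\mu_t^2$, and $5n\mu_1<1$ gives the result. □

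Thus, our lower bounds on $L(G)$ also count attracting fixed points of the algorithm. Our upper bounds concern local optima only.

## 4. Functions with many local optima

**Theorem 1.** *Every chordal graph $G$ on $n$ vertices satisfies $L(G)\ge2^{n-\operatorname{td}(G)}$. If its cliques have size at most $k\le n$, then $L(G)\ge2^n(k/(4n))^k$.*

**Proof.** Take an elimination forest with $\operatorname{td}(G)$ levels. Let $F$ be the set of solutions with an even number of ones on every level. It is a linear space of size $2^{n-\operatorname{td}(G)}$.

Let $\Delta$ be connected and let $v\in\Delta$ have minimum depth. An edge of $G$ can leave the subtree of $v$ only toward a proper ancestor of $v$, and these are not in $\Delta$. So $\Delta$ lies in that subtree, and $v$ is its only element on the level of $v$. Hence $\Delta\notin F$, and $F$ is a code.

Every chordal graph has a clique whose removal leaves components with at most half of the vertices [11]. After $\lceil\log(n/k)\rceil$ rounds of such removals, all components have at most $k$ vertices. Therefore $\operatorname{td}(G)\le k(\lceil\log(n/k)\rceil+1)\le k\log(4n/k)$. □

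Two distinct words of a code cannot agree outside a clique. If $\omega$ is the size of the largest clique, this gives
$$L(G)\le2^{n-\omega}.\tag{5}$$
Theorem 1 and (5) settle the first three rows of Table 1.

**Table 1.** Maximum number of local optima for some models.

| Model | $\operatorname{td}(G)$ | $L(G)$ |
|---|---|---|
| Univariate | $1$ | $2^{n-1}$ |
| Disjoint cliques, the largest of size $k$ | $k$ | $2^{n-k}$ |
| Star | $2$ | $2^{n-2}$ |
| Chain | $\lceil\log(n+1)\rceil$ | $A(n+1,4)$ |

In the last row, $A(n+1,4)$ is the maximum size of an error-correcting code of length $n+1$ and Hamming distance 4, which may be taken to have even weights. To verify the entry, put $x_0=x_{n+1}=0$. The map $x\mapsto(x_i+x_{i+1})_{i=0}^n$ is a bijection onto the words of even weight, and it turns $D_p$ into half of the Hamming distance.

For $n=3$, the table gives the values 4, 2 and 2 observed in [6]. The Hamming bound $A(n+1,4)\le2^n/(n+1)$ shows that the chain is the best tree up to a factor of 2. Theorem 1 is not always exact, since $A(9,4)\ge20>16$. Both facts can be found in [12].

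The size of the neighborhood is a poor guide to $L(G)$. Under the star, each solution has at least $2^{n-1}$ neighbors, so a random ranking has fewer than two local optima on average. Nevertheless, no tree has a larger worst case.

## 5. An upper bound for all chordal factorizations

We now show that large treedepth forces every function to have a small fraction of local optima. We first treat trees of maximum degree three.

### 5.1. Growth along a path

Let $F$ be a code for a chordal graph $G$. Let $H$ be a subgraph of $G$ that is a tree of maximum degree at most three, rooted at a leaf. Add dummy leaves so that every original vertex has exactly two children.

For an original vertex $v$, let $R_v$ consist of the empty set and the vertex sets of the subtrees of $H$ whose top vertex is $v$. For a dummy leaf, let $R_v=\{\emptyset\}$. Define
$$a(v)=\frac{|F+R_v|}{|F|}.$$
Then $a(v)\le2^n/|F|$. Dummy leaves have $a(v)=1$. Original vertices have $a(v)\ge2$, because $F$ and its translate by $\{v\}$ are disjoint.

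For labelings in $\mathbb Z_p$, the sums over such rooted subtrees are bounded in [9] by the Cauchy–Davenport inequality. For an arbitrary code we use the following count instead.

**Lemma 2.** *Consider a downward path of original vertices starting at $v$. Let $u_1,\dots,u_m$ lie off the path and be children of distinct vertices of the path. If $a(u_j)\ge b$ for all $j$, then $b\le2a(v)/\sqrt m$.*

**Proof.** Number the $u_j$ from the top, and let $P_j$ be the vertex set of the path from $v$ to the parent of $u_j$. Put
$$A_j=F+R_{u_j},\qquad Z=\bigcup_jA_j,\qquad W=F+R_v.$$
For $j\le l$, the translate $A_j+P_l$ is contained in $W$. Taking $l=m$ gives $|Z|\le|W|$.

For each $z\in Z$, list the indices $j$ with $z\in A_j$ in increasing order. For every two consecutive entries $j<l$, form a triple $(z,j,l)$ of *length* $l-j$. There are $\sum_j|A_j|-|Z|\ge mb|F|-|W|$ triples, and their total length is at most $(m-1)|W|$. Send $(z,j,l)$ to the point $z+P_j\in W$.

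Suppose that distinct triples $(z,j,l)$ and $(z',j',l')$, with $j\le j'$, have the same image. We claim that $j<j'\le l$. If $j=j'$, then $z=z'$ and the triples coincide. If $l<j'$, write $z=x+y$ and $z'=x'+y'$, with $x,x'\in F$, $y\in R_{u_l}$ and $y'\in R_{u_{j'}}$. Then
$$x+x'=(P_{j'}\setminus P_j)+y+y'.$$
The three sets on the right are disjoint, and the first is a path containing the parents of $u_l$ and $u_{j'}$. So $x+x'$ is connected, which is impossible. This proves the claim.

Consequently, if $r\ge1$ triples have the same image, their indices satisfy $j_1<\dots<j_r$ and $l_i\ge j_r$ for all $i<r$. Their total length is at least
$$\frac{r(r-1)}2+1\ge\frac{r(r+2)}4.$$
The last expression is also a valid bound for $r=0$. Let $\rho$ be the mean of $r$ over $W$. By convexity, $\rho(\rho+2)/4\le m-1$, so $\rho+1\le2\sqrt m$. The count of triples gives $\rho+1\ge mb/a(v)$, and the lemma follows. □

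### 5.2. From paths to chordal graphs

**Lemma 3.** *If $H$ has $h$ original vertices, then $|F|\le2^n(h+1)^{-1/18}$.*

**Proof.** Let $\lambda(v)$ be the number of dummy leaves in the subtree of $v$. It equals $h+1$ at the root, so it suffices to prove $\lambda(v)\le a(v)^{18}$. We use induction, the case of a dummy leaf being trivial.

Starting from an original vertex $v$, repeatedly move to a child with the larger value of $\lambda$ until a dummy leaf is reached. Call the children that were not chosen *side vertices*. Mark the eight side vertices with the largest values of $a$, or all of them if there are fewer.

Compute $\lambda$ upward along the path, starting from 1. Each side vertex $u$ adds $\lambda(u)$, which at most doubles the current total. Therefore
$$\lambda(v)\le2^8\Big(1+\sum_{u\text{ unmarked}}\lambda(u)\Big).$$
By Lemma 2, the $m$-th largest value of $a$ among the side vertices is at most $2a(v)/\sqrt m$. The induction hypothesis and $a(v)\ge2$ now give
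$$\lambda(v)\le2^8a(v)^{18}\Big(2^{-18}+\sum_{m\ge9}(4/m)^9\Big).$$
The sum is at most $\int_8^\infty(4/x)^9\,dx=2^{-9}$, so $\lambda(v)\le a(v)^{18}$. □

**Theorem 2.** *If $G$ is a chordal graph on $n$ vertices with cliques of size at most $k$, then $L(G)\le2^{\,n-\operatorname{td}(G)/(100k)}$.*

**Proof.** Czerwiński, Nadara and Pilipczuk [13, Theorem 1.4] proved that every graph $G$ has a subgraph $H$ that is a tree of maximum degree at most three and satisfies
$$\operatorname{td}(H)\ge\frac{\operatorname{td}(G)}{\operatorname{tw}(G)+1}\,\log_3\frac{1+\sqrt5}2,$$
where $\operatorname{tw}$ is the treewidth. For a chordal graph, $\operatorname{tw}(G)+1$ is the size of the largest clique, so $\operatorname{td}(H)\ge0.43\operatorname{td}(G)/k$. If $H$ has $h$ vertices, then $\operatorname{td}(H)\le1+\log h\le2\log(h+1)$. By Lemma 3, every code satisfies $n-\log|F|\ge\operatorname{td}(H)/36\ge\operatorname{td}(G)/(100k)$. □

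**Corollary 1.** *Every chordal graph satisfies $\frac1{10}\sqrt{\operatorname{td}(G)}\le n-\log L(G)\le\operatorname{td}(G)$. Hence, along a sequence of chordal models, the worst-case fraction of local optima tends to zero if and only if the treedepth tends to infinity.*

**Proof.** By (5) and Theorem 2, $n-\log L(G)$ is at least both $\omega$ and $\operatorname{td}(G)/(100\omega)$, and so it is at least their geometric mean. The other inequality is Theorem 1. □

## 6. The best factorizations of a given size. Case study: Markov chains

Theorem 1 leaves room for each additional variable in the cliques to divide the number of local optima by about $n$. Theorem 2 is too coarse to show that any model achieves this. In this section we prove that Markov chains do.

Let $M_{n,k}$ be the graph on $[n]$ in which distinct $i$ and $j$ are adjacent when $|i-j|\le k-1$. It is chordal, its maximal cliques have size $k$, and its factorization is the Markov chain of order $k-1$.

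### 6.1. A spectral bound

We use a standard form of the Delsarte–Hoffman bound [14]. For $\sigma\subseteq[n]$, let $\chi_\sigma(x)=(-1)^{|\sigma\cap x|}$.

**Lemma 4.** *Let $Y$ be a random set that is always empty or connected in the chordal graph $G$, and let $\eta\ge0$. If $\mathbb E\chi_\sigma(Y)\ge-\eta$ for all $\sigma\ne\emptyset$, then $L(G)/2^n\le\Pr(Y=\emptyset)+\eta$.*

**Proof.** Let $F$ be a code of density $\alpha=|F|/2^n$, and expand its indicator as $\sum_\sigma c_\sigma\chi_\sigma$. Then $c_\emptyset=\alpha$ and $\sum_\sigma c_\sigma^2=\alpha$. For a uniform solution $x$ independent of $Y$,
$$\alpha\Pr(Y=\emptyset)=\Pr(x\in F,\ x+Y\in F)=\sum_\sigma c_\sigma^2\,\mathbb E\chi_\sigma(Y)\ge\alpha^2-\eta\alpha.\qquad\square$$

### 6.2. Random connected subsets of an interval

Put $w=k-1$ and fix an interval $I\subseteq[n]$. A *window* is a set of $w$ consecutive positions contained in $I$. Choose a uniform subset $U$ of $I$. Obtain $Y_I$ from $U$ by adding the last position of every window that is disjoint from $U$.

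Every window meets $Y_I$. Thus $Y_I$ is empty or connected in $M_{n,k}$, and it is nonempty if $|I|\ge w$. The next lemma shows that the added positions have little effect on parities.

**Lemma 5.** *If $\sigma\cap I$ contains $j\ge1$ positions at mutual distances at least $2w$, then*
$$|\mathbb E\chi_\sigma(Y_I)|\le2^{1-w}\,(w2^{1-w})^{j-1}.$$

**Proof.** Let the positions be $z_1<\dots<z_j$. We may assume that $z_j=\max(\sigma\cap I)$. Let $E_i$ be the event that some window contains $z_i$, ends at an element of $\sigma$ and is disjoint from $U\setminus\{z_i\}$. At most $w$ windows contain $z_i$, so $\Pr(E_i)\le w2^{1-w}$. For $z_j$, only the window ending at $z_j$ can qualify, so $\Pr(E_j)\le2^{1-w}$.

The event $E_i$ depends only on the positions $z$ with $0<|z-z_i|<w$. These sets of positions are disjoint and contain none of $z_1,\dots,z_j$. In particular, the events are independent.

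If some $E_i$ fails, take the first such $i$ and replace $U$ by $U+\{z_i\}$. This preserves all the events, so it is a measure-preserving involution. Since $E_i$ fails, it changes $Y_I\cap\sigma$ exactly at $z_i$, which reverses the sign of $\chi_\sigma(Y_I)$. These outcomes cancel, and the expectation is at most $\Pr(E_1\cap\dots\cap E_j)$ in absolute value. □

### 6.3. Choice of the interval

It remains to choose $I$ at random. It should rarely be short, but it must miss each $\sigma$ often enough to compensate for the terms in Lemma 5. The interval spanned by $k-4$ random points has both properties.

**Theorem 3.** *For $6\le k\le n$, we have $L(M_{n,k})\le2^n(17k^2/n)^{k-5}$.*

**Proof.** Put $N=n+1$ and $\nu=w-3\ge2$. Choose $\nu$ independent uniform points in the real interval $[0,N]$. Let $I$ be the set of integers strictly between the smallest and the largest of them, and let $Y=Y_I$. If $Y$ is empty, all the points are within distance $w$ of the smallest one. Hence
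$$\Pr(Y=\emptyset)\le\nu(w/N)^{\nu-1}.\tag{6}$$

Fix $\sigma\ne\emptyset$. Let $s_1=\min\sigma$, and let $s_{i+1}$ be the first element of $\sigma$ that is at least $s_i+2w$, for as long as one exists. This gives $s_1<\dots<s_\ell$. Set $s_0=0$, $s_{\ell+1}=N$ and
$$g_i=\frac{s_{i+1}-s_i}N\quad(0\le i\le\ell),\qquad\Gamma=\sum_ig_i^\nu,\qquad\theta=\frac{2w}N.$$
No element of $\sigma$ lies in an open interval $(s_i+2w,s_{i+1})$. Therefore
$$\Pr(\sigma\cap I=\emptyset)\ge\sum_i\max(g_i-\theta,0)^\nu.\tag{7}$$

Let $J$ be the number of $s_1,\dots,s_\ell$ that lie in $I$. If $J\le j$, all the random points lie in at most $j+1$ consecutive gaps. With $g_i=0$ for $i>\ell$, convexity gives
$$\Pr(J\le j)\le\sum_{i=0}^\ell(g_i+\dots+g_{i+j})^\nu\le(j+1)^\nu\,\Gamma.$$
When $\sigma\cap I\ne\emptyset$, Lemma 5 applies with $j=\max(J,1)$. The contribution of these outcomes to $\mathbb E\chi_\sigma(Y)$ is thus at most
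$$\Gamma\sum_{j\ge1}(j+1)^\nu\,2^{1-w}(w2^{1-w})^{j-1}$$
in absolute value. The first term of the series is $1/4$. Since $w\ge5$, the ratio of consecutive terms is at most
$$(3/2)^\nu w2^{1-w}=\frac w4\Big(\frac34\Big)^{w-3}\le\frac{45}{64}.$$
So the series is at most $16/19<7/8$. Together with (7), this yields
$$\mathbb E\chi_\sigma(Y)\ge\sum_i\Big(\max(g_i-\theta,0)^\nu-\frac78g_i^\nu\Big).$$
By Bernoulli's inequality, the terms with $g_i\ge8\nu\theta$ are nonnegative. Since $\sum_ig_i=1$, the other terms add up to at least $-(8\nu\theta)^{\nu-1}$. Lemma 4 and (6) give
$$\frac{L(M_{n,k})}{2^n}\le\nu\Big(\frac wN\Big)^{\nu-1}+\Big(\frac{16\nu w}N\Big)^{\nu-1}\le\Big(\frac{17\nu w}N\Big)^{\nu-1}.$$
Finally, $\nu-1=k-5$ and $\nu w\le k^2$. □

Theorems 1 and 3 prove (1). Taking logarithms gives the following consequence.

**Corollary 2.** *If $k\to\infty$ and $k=n^{o(1)}$, the minimum of $L(G)$ over chordal graphs with $n$ vertices and cliques of size at most $k$ is $2^n/n^{(1+o(1))k}$. The Markov chain $M_{n,k}$ achieves this estimate.*

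The arrangement of the factors is decisive. Consider $n-k+1$ cliques of size $k$ that all share the same $k-1$ variables. This model has as many parameters as $M_{n,k}$, but its treedepth is $k$, so its worst-case fraction of local optima is $2^{-k}$ for every $n$.

## 7. A note on non-binary variables

Suppose that the variables take values in $\mathbb Z_q$, and let $L_q(G)$ be the maximum number of local optima. Lemma 1 remains valid, with $x+y$ replaced by the set of variables in which $x$ and $y$ differ. For a fixed graph and growing $q$, treedepth gives the exact exponent.

**Theorem 4.** *If $G$ is chordal with $n$ vertices and treedepth $t$, then $q^{n-t}\le L_q(G)\le n^tq^{n-t}$.*

**Proof.** For the lower bound, require each level of an optimal elimination forest to sum to zero, and argue as in Theorem 1.

The upper bound is trivial if $q\le n$, so let $q>n$. We show by induction that every code $F$ for an induced subgraph $G'$ has density at most $(n/q)^{\operatorname{td}(G')}$. This holds if $G'$ has no vertices. If $G'$ is disconnected, fix the variables outside a component of maximum treedepth, and average over their values.

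If $G'$ is connected, choose $x\in F$. Every word of $F$ agrees with $x$ in some variable, so at least $|F|/n$ words agree with it in the same variable $v$. They form a code for $G'-v$ whose density is at least $q/n$ times that of $F$. Since $\operatorname{td}(G'-v)\ge\operatorname{td}(G')-1$, the claim follows. □

## 8. Beyond chordal factorizations

We return to binary variables and use the distance (4). Non-chordal networks also have local optima. For the V-structure $X_1\to X_3\leftarrow X_2$, the set $\{000,110\}$ is a code. By Proposition 1, the global convergence suggested by the simulations of [6] for this model fails for some functions and initial points.

However, large non-chordal networks can do much better than Theorem 1 allows. With factors of $O(\log n)$ variables, which is the range of polynomial-size tables, every chordal model has $L(G)\ge2^{n-O(\log^2n)}$. To go below this, we use the graphs of Erdős, Graham and Szemerédi [15]. We include their argument in the form that we need.

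Given $T\subseteq[s]$, call $i\in[s]$ *good* if every interval of $[s]$ with endpoint $i$ has at most one eighth of its elements in $T$.

**Lemma 6.** *For every large $s$, there is a directed graph on $[s]$ with $O(s\log s)$ arcs, all increasing, with the following property. For every $T\subseteq[s]$, at most $16|T|$ nodes are not good, and any two good nodes are joined by a directed path that avoids $T$.*

**Proof.** Include all arcs $(i,j)$ with $0<j-i\le\log s$. Include every other increasing arc independently with probability $\min(1,256/(j-i))$. The expected number of arcs is $O(s\log s)$.

We require an arc from $A$ to $B$ whenever $A$ and $B$ lie in an interval of length $r$, have at least $r/8$ elements each and satisfy $\max A<\min B$. This is automatic for $r\le\log s$. Otherwise, a given pair fails with probability at most $e^{-4r}$, and $\sum_{r>\log s}s3^re^{-4r}=o(1)$. So some graph with $O(s\log s)$ arcs meets the requirement.

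The nodes that fail to be good because of an interval on their right can be covered greedily, from left to right, by disjoint intervals of that kind. These have total length at most $8|T|$. The same holds on the other side.

Let $i$ be good. Let $u(r)$ count the nodes of $[i,i+r-1]\setminus T$ that cannot be reached from $i$ while avoiding $T$. We claim that $u(r)\le r/4$, which is clear for $r=1$. For $r\ge2$, by induction, at least $\frac58\lfloor r/2\rfloor\ge r/8$ of the first $\lfloor r/2\rfloor$ nodes are reachable. By the requirement, fewer than $r/8$ of the later nodes contribute to $u(r)$. Hence $u(r)\le u(\lfloor r/2\rfloor)+r/8\le r/4$.

Thus, if $i<j$ are good, then $i$ reaches at least $5/8$ of $[i,j]$. By symmetry, at least $5/8$ of $[i,j]$ reaches $j$. The two sets intersect. □

**Theorem 5.** *i) Every Bayesian network $G$ on $n$ binary variables with at most $k\ge1$ parents per variable satisfies $L(G)\ge2^{\,n-O(kn\log\log n/\log n)}$.*

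*ii) For infinitely many $n$, there is a Bayesian network $G$ on $n$ binary variables, with $O(\log n)$ parents per variable, such that $L(G)\le2^{\,n-\Omega(n/\log n)}$.*

**Proof.** i) Valiant's lemma [16] states the following. If an acyclic graph has $e$ arcs and its paths have at most $2^h$ vertices, then for $1\le j\le h$ one can delete at most $je/h$ arcs so that the remaining paths have at most $2^{h-j}$ vertices. Apply it with $h=\lceil\log n\rceil$ and $j=\lceil\log h\rceil$, and remove the heads of the deleted arcs. This removes $O(kn\log\log n/\log n)$ variables.

Divide the remaining variables into levels according to the length of the longest remaining path that ends at them. There are $O(n/\log n)$ levels. Let $F$ be the linear space of solutions that vanish on the removed variables and have even weight on every level. If a word of $F$ had exactly one source, all its elements would be reachable from that source inside the word. The source would then be its only element on that level, a contradiction. So $F$ is a code, and it has the stated size.

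ii) Start from the graph of Lemma 6 and reduce its in-degree as in [17]. Replace each node of in-degree $c$ by a directed path of $c+1$ *cells*, the last of which is its *output*. Let the $c$ incoming arcs go from the outputs of their tails to the first $c$ cells, one to each. There are $m=O(s\log s)$ cells, each with at most two parent cells.

Let each cell consist of $b=2\lceil\log m\rceil$ ordered binary variables. The parents of a variable are the earlier variables of its cell and all the variables of the parent cells. Then $n=mb$, and each variable has fewer than $3b=O(\log n)$ parents.

For a set $Z$ of fewer than $s/16$ cells, let $T$ be the set of nodes that own a cell of $Z$. By Lemma 6, there is a good node. Let $Q(Z)$ be the set of cells reachable, avoiding $Z$, from the output of the first good node, including that output. We need two properties.

- If two solutions differ in exactly the cells of $Q(Z)$, they are neighbors. The only source is the first differing variable of the starting cell.
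- If $Z\subseteq Z'$ and $|Z'|<s/16$, then $Q(Z')\subseteq Q(Z)$. The first good node for $Z'$ is also good for $Z$, so its output is in $Q(Z)$ by Lemma 6.

Let $F$ be a code of density $\alpha$. Begin with $Z=\emptyset$, and fix the cells outside $Q(Z)$ so that the density of $F$ in the resulting subcube is at least $\alpha$. Choose a word of $F$ in this subcube. By the first property, every word of $F$ in the subcube agrees with it on some cell of $Q(Z)$. Fixing a suitable cell therefore keeps at least a fraction $1/m$ of these words, and multiplies the density by at least $2^b/m\ge2^{b/2}$. Add that cell to $Z$.

If still $|Z|<s/16$, the second property shows that all cells of the new $Q(Z)$ are free. Fix the other free cells without decreasing the density, and repeat. There are at least $s/16$ steps, and the density never exceeds 1. Hence $\alpha\le2^{-bs/32}$, where $bs=ns/m=\Omega(n/\log n)$. □

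## 9. Conclusions

We have quantified the reduction in local optima observed in [6], in the worst case for a fixed factorization. Chordal models with cliques of bounded size reduce the number of local optima by at most a polynomial factor, and all the remaining ones attract the EDA of Section 2. For these models, treedepth determines the logarithm of the reduction up to a factor that depends only on the clique size. Markov chains achieve the best exponent up to an additive constant. With polynomial-size tables, general Bayesian networks can achieve a much larger reduction.

Three gaps remain. We do not know whether the factor $100k$ in Theorem 2 can be replaced by an absolute constant, as Theorems 3 and 4 suggest. For fixed $k\ge6$, the optimal exponent of $n$ in (1) is only located between $k-5$ and $k$. Finally, we do not know whether a bound like that of Theorem 5 ii) holds for binary variables with a constant number of parents.

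## References

[1] P. Larrañaga, J.A. Lozano (Eds.), Estimation of Distribution Algorithms: A New Tool for Evolutionary Computation, Kluwer, 2002.

[2] H. Mühlenbein, T. Mahnig, A. Ochoa, Schemata, distributions and graphical models in evolutionary optimization, J. Heuristics 5 (1999).

[3] C. González, J.A. Lozano, P. Larrañaga, Analyzing the population based incremental learning algorithm by means of discrete dynamical systems, Complex Systems 12 (2001) 465–479.

[4] Q. Zhang, On stability of fixed points of limit models of univariate marginal distribution algorithm and factorized distribution algorithm, IEEE Trans. Evol. Comput. 8 (2004) 80–93.

[5] C. Echegoyen, A. Mendiburu, R. Santana, J.A. Lozano, On the taxonomy of optimization problems under estimation of distribution algorithms, Evol. Comput. 21 (2013) 471–495.

[6] C. Echegoyen, R. Santana, A. Mendiburu, J.A. Lozano, Comprehensive characterization of the behaviors of estimation of distribution algorithms, Theoret. Comput. Sci. 598 (2015) 64–86.

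[7] N. Alon, A. Gujgiczer, J. Körner, A. Milojević, G. Simonyi, Structured codes of graphs, arXiv:2202.06810.

[8] N. Alon, Graph-codes, arXiv:2301.13305.

[9] D. Weißauer, A zero-sum problem on graphs, arXiv:1610.04407.

[10] J. Nešetřil, P. Ossona de Mendez, Tree-depth, subgraph coloring and homomorphism bounds, European J. Combin. 27 (2006) 1022–1041.

[11] J.R. Gilbert, D.J. Rose, A. Edenbrandt, A separator theorem for chordal graphs, SIAM J. Algebraic Discrete Methods 5 (1984) 306–313.

[12] F.J. MacWilliams, N.J.A. Sloane, The Theory of Error-Correcting Codes, North-Holland, 1977.

[13] W. Czerwiński, W. Nadara, M. Pilipczuk, Improved bounds for the excluded-minor approximation of treedepth, SIAM J. Discrete Math. 35 (2021); arXiv:1904.13077.

[14] P. Delsarte, An algebraic approach to the association schemes of coding theory, Philips Res. Rep. Suppl. 10 (1973).

[15] P. Erdős, R.L. Graham, E. Szemerédi, On sparse graphs with dense long paths, Comput. Math. Appl. 1 (1975) 365–369.

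[16] L.G. Valiant, Graph-theoretic arguments in low-level complexity, in: Mathematical Foundations of Computer Science, Springer, 1977, pp. 162–176.

[17] J. Alwen, J. Blocki, K. Pietrzak, Depth-robust graphs and their cumulative memory complexity, in: Advances in Cryptology, EUROCRYPT 2017, Springer, 2017.
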